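\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{The Rank-One Nonnegative Formulation of the Planted Clique Problem Has a Unique Nonzero Stationary Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Belachew and Gillis formulated the maximum clique problem as the rank-one nonnegative approximation of a matrix with entries $1$ on the edges and $-d$ on the non-edges. For large $d$, every maximal clique is a local minimum, and their algorithm starts instead from the value of $d$ that balances the positive and negative entries. In this paper, we describe all stationary points at the balanced value $d=1$ for a random graph on $n$ vertices with a planted clique of size $\kappa\sqrt n$. If $\kappa>1/\sqrt2$, then with high probability the problem has exactly one nonzero stationary point, and this point is entrywise close to a multiple of the indicator vector of the clique. Hence projected gradient descent reaches the global minimum, and identifies the clique, from every starting point that is better than zero. This holds in a range where the leading eigenvector is uncorrelated with the clique. If $\kappa<1/\sqrt2$, all nonzero stationary points are asymptotically optimal and uncorrelated with the clique. For every fixed $d\neq1$, an uncorrelated stationary point exists whatever the value of $\kappa$.
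\end{abstract}

\section{Introduction}

A \emph{clique} of a graph is a set of pairwise adjacent vertices. Finding a largest one is $\mathcal{NP}$-hard. Since the work of Motzkin and Straus~\cite{MSt}, many heuristics have approached this task by applying a local method to a nonconvex continuous problem. Such a method is only guaranteed to approach a stationary point, so the basic question is whether the stationary points of a typical instance are of any use.

The standard test case is the \emph{planted clique} model. A set $K\subseteq[n]=\{1,\dots,n\}$ of $k$ vertices is made into a clique, and every other pair of vertices is joined independently with probability $1/2$. Throughout the paper,
\[
n\to\infty\qquad\text{and}\qquad k/\sqrt n\to\kappa\in[0,\infty).
\]
No polynomial-time algorithm is known to find $K$ when $\kappa=0$. For large $\kappa$, spectral methods~\cite{AKS} and convex relaxations~\cite{AV} succeed. The leading eigenvector of the $\pm1$ adjacency matrix is correlated with $K$ only for $\kappa>1$, whereas message passing succeeds for $\kappa>1/\sqrt e$; see~\cite{DM} for both facts. Smaller constants can be reached with a larger polynomial running time~\cite{AKS,KM}.

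For local optimization, most of what is known is negative. The Metropolis process on cliques fails far above the scale $\sqrt n$~\cite{Jer,CMZ}, and there is evidence of similar obstructions for densest subgraphs~\cite{GZ}. Gheissari, Jagannath and Xu~\cite{GJX} proved that a discrete gradient descent on a penalized objective succeeds for large $\kappa$ when started from the full vertex set. They also proved that their objective has spurious local minima, which trap the same method when started from the empty set.

\subsection{Belachew--Gillis Formulation}

For $d\ge0$, let $M_d$ be the symmetric matrix with entries $1$ on the diagonal and on the edges, and $-d$ on the non-edges. Belachew and Gillis~\cite{BG} introduced the problem
\begin{equation}\label{P}
\min_{u\in\R^n_+}\ F(u)=\|M_d-uu^\top\|_F^2. \tag{R1N$_d$M}
\end{equation}
A vector $u=\sqrt\lambda\,y$, with $\lambda>0$ and $\|y\|=1$, is a \emph{stationary point} of \eqref{P} if and only if
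\begin{equation}\label{kkt}
y\ge0,\qquad \lambda y-M_dy\ge0,\qquad y^\top(\lambda y-M_dy)=0.
\end{equation}
In that case $\lambda=\|u\|^2=y^\top M_dy$ and $F(u)=F(0)-\lambda^2$. The global minima correspond to the maximizers of $y^\top M_dy$ over nonnegative unit vectors. They are nonzero since the diagonal of $M_d$ is positive.

\begin{theorem}[Belachew and Gillis~\cite{BG}]
Suppose that the graph has an edge and that $d\ge n$. The local minima of \eqref{P} are the indicator vectors of the maximal cliques, and the global minima are those of the maximum cliques.
\end{theorem}

Large values of $d$ therefore give a local method as many traps as there are maximal cliques. The algorithm of~\cite{BG} is a projected gradient method in which $d$ grows from an initial value $d_0$, the ratio between the numbers of positive and negative entries. This choice was made on empirical grounds. In the planted clique model, $d_0\to1$ in probability.

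\subsection{Contribution and Outline of the Paper}

We show that for $d=1$ the problem has neither spurious local minima nor nonzero saddle points. Here and below, w.h.p.\ means with probability tending to one, and $\one_K$ is the indicator vector of $K$.

\begin{theorem}\label{main}
Let $d=1$ and $\kappa>1/\sqrt2$. Then w.h.p.\ \eqref{P} has exactly one nonzero stationary point $u^*$. It is the global minimum, and
\[
\Big\|u^*-\sqrt{1-\tfrac1{4\kappa^4}}\;\one_K\Big\|_\infty=o(1).
\]
In particular, $K$ is the set of the $k$ largest entries of $u^*$.
\end{theorem}

The constant $1/\sqrt2$ is the exact threshold for correlation with the clique. Below it, the stationary points are still all nearly optimal.

\begin{theorem}\label{below}
Let $d=1$ and $0\le\kappa<1/\sqrt2$, where $k=0$ is allowed. Then w.h.p.\ every nonzero stationary point $u$ of \eqref{P} satisfies $\|u\|^2=(\sqrt2+o(1))\sqrt n$ and $\|u_K\|=o(\|u\|)$.
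\end{theorem}

To our knowledge, no formulation of the planted clique problem was known to have a unique nonzero stationary point that reveals a clique of size $O(\sqrt n)$. For $\kappa<1$ this was not known even for local minima. The result concerns the whole landscape, and hence any descent method that approaches stationary points. It does not lower the clique size that specialized algorithms can handle.

The paper is organized as follows. In Section~\ref{sec:land}, we use random sign changes to match the stationary points with eigenvectors of random principal submatrices, and we show that
\begin{itemize}
\item a stationary point with $\|u\|^2$ well below $\sqrt{2n}$ forces the graph to have atypically few edges (Lemma~\ref{edges});
\item for $\kappa>1/\sqrt2$, a stationary point with $\|u\|^2$ close to $\sqrt{2n}$ is incompatible with the optimality conditions on $K$ (Lemma~\ref{near});
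\item the expected number of the remaining stationary points is at most one, which leads to uniqueness (Section~\ref{sec:unique}).
\end{itemize}
In Section~\ref{sec:alg}, we deduce the global convergence of the projected gradient method, and show that Theorem~\ref{main} fails for every fixed $d\ne1$. Three random matrix estimates are proved in the appendices.

\section{Stationary Points of the Balanced Formulation}\label{sec:land}

In this section $d=1$ and $M=M_1$. Outside $K\times K$, the entries of $M$ above the diagonal are independent uniform signs.

\subsection{Link with Nonnegative PCA and the Results from~\cite{MR}}

Maximizing a quadratic form over nonnegative unit vectors is known as nonnegative PCA. The closest earlier work is that of Montanari and Richard~\cite{MR}, who computed its \emph{global} optimum for a Gaussian matrix plus a nonnegative spike and approximated it by message passing. In the limit of a sparse spike of strength $\kappa$, they found the threshold $1/\sqrt2$, the values $\sqrt2$ and $\kappa+1/(2\kappa)$, and the squared overlap $1-1/(2\kappa^2)$. These constants, which reappear here, are due to them. Our contribution is the control of \emph{all} stationary points. Note that the natural semidefinite relaxation gives $2$ instead of $\sqrt2$ on pure Gaussian noise~\cite{BKW}. Nonnegativity of the signal is also used in~\cite{MK} to improve spectral methods. Positive and negative results on the landscapes of other nonnegative low-rank problems are given in~\cite{FS,Zha}.

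Random landscapes with few stationary points are usually studied with the Kac--Rice formula in Gaussian models~\cite{FL,HS,MS}. Our matrix is discrete, and the clique is only felt at probabilities of order $e^{-c\sqrt n}$, which estimates up to a factor $e^{o(n)}$ cannot resolve. We count by sign changes instead. This device is classical in geometric probability~\cite{Wen} and in the average-case analysis of the simplex method~\cite{AM}; see also~\cite{SV} on counting the solutions of~\eqref{kkt}. Lemma~\ref{wave} below is a dense analogue of a theorem of Backhausz and Szegedy~\cite{BS}, and Lemma~\ref{local} is a variant of the local semicircle law~\cite{ESY}.

\subsection{Definitions and Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the entrywise product, $x_I$ for a subvector, $M_{IJ}$ for a submatrix, and $M_I=M_{II}$. The letters $c,C$ denote positive constants that do not depend on $n$. Let $U=[n]\setminus K$. A set $S\subseteq U$ is \emph{balanced} if $\big||S|-n/2\big|\le n^{0.9}$. All estimates are uniform over balanced sets $S$ and over subsets $T\subseteq K$.

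An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $C$, it fails with probability at most $e^{-C\sqrt n}$ for large $n$. Such bounds survive a union over the $2^k$ subsets of $K$. If a statement holds w.o.p.\ (or w.h.p.) for every fixed tolerance, then it does so for some deterministic sequence of tolerances tending to zero. This is the meaning of $o(1)$ inside an event.

A \emph{sign matrix} of order $N$ is a matrix $W$ such that $\sqrt N\,W$ is symmetric, with unit diagonal and independent uniform signs above the diagonal. A \emph{GOE matrix} has instead independent centered Gaussian entries, of variance $1/N$ above the diagonal and $2/N$ on it. We always have $n/3\le N\le n$. In both cases, for fixed $\delta>0$, with probability $1-e^{-cN}$ we have $\|W\|\le2+\delta$ and the distribution function of the eigenvalues is within $\delta$ of the semicircle law; see~\cite[Secs.~2.3--2.4]{Tao}. The Stieltjes transform of this law is
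\[
m(z)=\tfrac12\big(z-\sqrt{z^2-4}\big),\qquad m(z)\,(z-m(z))=1,\qquad |m(z)|\le1\qquad(\im z\ge0).
\]
For $\theta\in[-2,2]$, we have $m(\theta)=\frac12(\theta-\mathrm i\sqrt{4-\theta^2})$ and $|m(\theta)|=1$.

Let $M^\circ=M-\one_K\one_K^\top$, that is, $M$ with its $K\times K$ block set to zero. A symmetric $k\times k$ block of random signs has norm $o(\sqrt n)$ w.o.p. Hence, for each balanced $S$, w.o.p.
\begin{equation}\label{norms}
\|M^\circ_{S\cup K}\|\le(\sqrt2+o(1))\sqrt n\qquad\text{and}\qquad\|M\|\le(\kappa+3)\sqrt n .
\end{equation}

The following objects drop the sign constraints outside $K$.
\begin{itemize}
\item A \emph{candidate} is a pair $(S,x)$, with $S\subseteq U$ and $x\in\R^n$ a unit vector, such that $\lambda=x^\top Mx$ is positive and $r=\lambda x-Mx$ satisfies
\[
x_{U\setminus S}=0,\qquad r_S=0,\qquad x_K\ge0,\qquad r_K\ge0,\qquad x_K^\top r_K=0 .
\]
We put $\sigma=\one_K^\top x\ge0$.
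\item Its \emph{type} is $(S,T)$, where $T=\{i\in K:x_i>0\}$. Thus $x$ is supported in $S\cup T$ and is an eigenvector of $M_{S\cup T}$ with eigenvalue $\lambda$.
\item Its \emph{signature} is the vector $\eps\in\{\pm1\}^n$ such that $\eps_i=1$ exactly when $i\in K$, or $i\in S$ and $x_i\ge0$, or $i\in U\setminus S$ and $r_i>0$.
\end{itemize}
Finally, let $\zeta\in\{\pm1\}^n$ be equal to one on $K$ and uniformly random on $U$, independently of $M$. The matrix $M^\zeta=(\zeta_iM_{ij}\zeta_j)$ has the same distribution as $M$. A candidate is \emph{active} if its signature is $\zeta$.

\subsection{Key Lemmas}

\subsubsection{Sign Changes}

\begin{lemma}\label{bij}
The map $(S,x)\mapsto\sqrt\lambda\,(\zeta\odot x)$ is a bijection from the active candidates to the nonzero stationary points of \eqref{P} for the matrix $M^\zeta$.
\end{lemma}
{\it Proof}
If $y=\zeta\odot x$, then $\lambda y-M^\zeta y=\zeta\odot r$. For an active candidate these two vectors are nonnegative with disjoint supports, so \eqref{kkt} holds. Conversely, a solution of \eqref{kkt} determines $x$ and $r$, and only $S$ remains to be chosen. Let $i\in U$. If $x_i\ne0$ we must have $i\in S$, and if $r_i\ne0$ we must have $i\notin S$. These cases are exclusive, and in both the signature at $i$ equals $\zeta_i$. If $x_i=r_i=0$, exactly one of the two choices gives the signature $\zeta_i$.
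\qed

\medskip
It therefore suffices to prove our theorems for the active candidates. No nondegeneracy assumption is needed for this, but we have to control multiple eigenvalues. Let $\nu_I$ be the largest multiplicity of a positive eigenvalue of $M_I$.

\begin{lemma}\label{mult}
Let $S\subseteq U$, $T\subseteq K$ and $I=S\cup T$. The signatures of the candidates of type $(S,T)$ lie in a set of at most $n(2n+1)^{\nu_I}$ vectors that depends only on the columns of $M$ indexed by $I$. Moreover, for large $n$,
\[
\E\big[\,n(2n+1)^{\nu_I}\,;\ \nu_I>n^{0.3}\,\big]\le\exp(-n^{0.6}/4).
\]
\end{lemma}
{\it Proof}
On an eigenspace of dimension $\nu$, the signature is determined by the signs of at most $n$ linear forms. These take at most $\sum_{j\le\nu}2^j\binom nj\le(2n+1)^\nu$ patterns in $\{-,0,+\}^n$, which proves the first claim.

Suppose that $P=\lambda\Id-M_I$ has a kernel of dimension $\nu\ge2$, with $\lambda>0$. A kernel vector supported in $T$ is constant on $T$, because $M_T$ is the all-ones matrix. So the kernel projects bijectively onto some set $J\subseteq I$ of $\nu$ coordinates with $|J\cap T|\le1$. Let $L=I\setminus J$. The columns of $P$ indexed by $L$ form a basis of its range. Since $P$ is symmetric, $P_L$ is invertible and
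\[
P_J=P_{JL}P_L^{-1}P_{LJ}.
\]
In particular, $\lambda$ is an eigenvalue of $M_{L\cup\{j\}}$ for any $j\in J$. Fix $J$ and expose all entries of $M$ except the off-diagonal entries of $M_J$, which are uniform signs. There remain at most $n$ possibilities for $\lambda$, and hence for $M_J$. Therefore $\Prob(\nu_I=\nu)\le n^{\nu+1}2^{-\nu(\nu-1)/2}$, and the second claim follows by summation.
\qed

\begin{lemma}\label{transfer}
Let $\mathcal C$ be a set of candidates determined by $M$. For $S\subseteq U$, let $N_S$ be the number of sets $T$ such that $\mathcal C$ contains a candidate of type $(S,T)$. If $\E N_S\le e^{-c\sqrt n}$ for all balanced $S$, then w.h.p.\ no candidate in $\mathcal C$ is active.
\end{lemma}
{\it Proof}
Given $M$, each signature equals $\zeta$ with probability $2^{-|U|}$. The probability in question is thus at most the average, over $S\subseteq U$, of the expected number of signatures of candidates $(S,x)\in\mathcal C$. The fraction of unbalanced sets is at most $2\exp(-n^{0.8})$. By Lemma~\ref{mult}, the average is at most
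\[
e^{o(\sqrt n)}\big(e^{-c\sqrt n}+2^{k+1}\exp(-n^{0.8})\big)+2^k\exp(-n^{0.6}/4)=o(1).
\]
\qed

\medskip
Since $N_S\le2^k$, we may assume any event that holds w.o.p.\ when checking the hypothesis of Lemma~\ref{transfer}.

\subsubsection{Random Matrices}

\begin{lemma}\label{HW}
Let $Y$ be an $\ell\times N$ matrix of independent uniform signs, or of independent standard Gaussians. Let $R$ be a fixed complex matrix, and $Z=YRY^\top-(\tr R)\Id$. For $\tau\ge1$ and a fixed real matrix $B$ with $\|B\|_F\le1$, with probability at least $1-4e^{-\tau}$,
\[
|\langle B,Z\rangle|\le C\big(\sqrt\tau\,\|R\|_F+\tau\|R\|\big).
\]
The same bound holds for $\|Z\|$ if $\tau\ge\ell$, and for $\|Z\|_F$ if $\tau\ge\ell^2$.
\end{lemma}
{\it Proof}
The first claim is the Hanson--Wright inequality~\cite{RV} for the real and imaginary parts of $B\otimes R$. For the other two, multiply $\tau$ by a constant and take a union bound over a net of $C^\ell$ rank-one matrices, respectively of $C^{\ell^2}$ arbitrary matrices, of unit Frobenius norm.
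\qed

\medskip
The next three lemmas are proved in the appendices. The first one implies that approximate eigenvectors have little mass on small sets.

\begin{lemma}\label{iso}
Let $W$ be a sign or GOE matrix. For every $\eta>0$ there is $C_\eta$ such that w.o.p.\ the following holds. For all $\theta\in[-2,2]$, all unit vectors $v\in\R^N$ and all sets $J$ with $|J|\le N/\log N$, the residual $s=\theta v-Wv$ satisfies
\[
\|v_J-m(\theta)s_J\|\le\eta+C_\eta\|s_{J^c}\| .
\]
\end{lemma}

\begin{lemma}\label{wave}
Let $W$ be a sign matrix. For every $\delta>0$ there is $\beta>0$ such that w.o.p.\ the following holds. For all $\theta\in[-2,2]$, all unit vectors $v$ with $\|\theta v-Wv\|\le\beta$, and all $\eps\in\{\pm1\}^N$ with $\eps\odot v\ge0$,
\begin{equation}\label{dev}
\Big|\frac{\eps^\top v}{\sqrt N}-\sqrt{\frac2\pi}\Big|+\Big|\frac{\eps^\top W\eps}{N}-\frac{2\theta}\pi\Big|\le\delta .
\end{equation}
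\end{lemma}

\begin{lemma}\label{local}
Let $H/\sqrt N$ be a sign matrix, let $g(z)=\tr(z\Id-H)^{-1}$, and let $\omega=\omega_n\to\infty$. Then w.o.p.
\[
\big|g(z)-\tfrac12\big(z-\sqrt{z^2-4N}\big)\big|\le Cn^{7/16}\qquad\text{whenever }|\re z|\le n,\ \ \omega\le\im z\le n .
\]
\end{lemma}

\subsection{Stationary Points of Small Norm}

For an active candidate, $\eps^\top M\eps$ is the sum of all entries of $M^\zeta$, which measures the number of edges of the corresponding graph. We show that this sum is very negative when $\lambda$ is small.

\begin{lemma}\label{edges}
Fix $\gamma>0$, a balanced set $S$ and a set $T\subseteq K$. Then w.o.p.\ the signature of every candidate of type $(S,T)$ with $\lambda\le(\sqrt2-\gamma)\sqrt n$ satisfies $\eps^\top M\eps\le-\gamma n^{3/2}/4$.
\end{lemma}
{\it Proof}
Let $I=S\cup T$, $N=|I|$ and $\bar S=U\setminus S$. Both $N$ and $|\bar S|$ are $n/2+o(n)$. By Lemma~\ref{mult} we may assume that $\nu_I\le n^{0.3}$. By \eqref{norms}, the rows and columns in $K\setminus T$ contribute $O(\|M\|\sqrt{kn})=o(n^{3/2})$ to $\eps^\top M\eps$. Three blocks remain.

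\begin{enumerate}
\item \emph{The block $I\times I$.} Let $W$ be the sign matrix obtained from $M_I/\sqrt N$ by drawing new random signs off the diagonal of $T\times T$. For large $n$ we have $\theta=\lambda/\sqrt N\in(0,2-\gamma]$. The residual $s=\theta x_I-Wx_I$ is supported in $T$, so Lemma~\ref{iso} gives $\|x_T-m(\theta)s_T\|=o(1)$. The vectors $x$ and $s$ are real and $|\im m(\theta)|\ge c$. Hence $\|s\|=o(1)$. Lemma~\ref{wave} now gives
\begin{equation}\label{corr}
\eps_I^\top x_I=\big(\sqrt{2/\pi}+o(1)\big)\sqrt N
\end{equation}
and
\[
\eps_I^\top M_I\eps_I=\sqrt N\,\eps_I^\top W\eps_I+O(k^2)=\lambda n/\pi+o(n^{3/2}).
\]
By Lemma~\ref{iso} again, the entries of $x$ that exceed $n^{-1/4}$ in absolute value form a vector of norm $o(1)$.

\item \emph{The block $\bar S\times I$.} Condition on $M_I$ and $W$. Take an $n^{-2}$-net of the unit sphere in each eigenspace of $M_I$ with a positive eigenvalue, and let $x'$ be a net point within $n^{-2}$ of $x_I$. The pair $(x',\eps_I)$ lies in a set of size $e^{o(\sqrt n)}$ determined by the conditioning, and we need only consider pairs with the properties found in the first step. Fix such a pair. For $i\in\bar S$, put
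\[
p_i=M_{iI}x',\qquad q_i=M_{iI}\eps_I/\sqrt N .
\]
If $|p_i|>1/n$, then $r_i=-M_{iI}x_I$ has the sign of $-p_i$. Therefore
\[
\eps_iq_i\le\varphi_i:=-\sign(p_i)\,q_i+2|q_i|\cdot1_{\{|p_i|\le1/n\}} .
\]
The variables $\varphi_i$ are independent, identically distributed and uniformly subgaussian. By \eqref{corr} and the Lindeberg central limit theorem, $(p_i,q_i)$ converges in law to a standard Gaussian pair with correlation $\sqrt{2/\pi}$. So $\E\varphi_i=-2/\pi+o(1)$. For fixed $\delta$, the average of the $\varphi_i$ exceeds $-2/\pi+\delta$ with probability at most $e^{-cn}$. A union bound shows that w.o.p.
\[
2\,\eps_{\bar S}^\top M_{\bar SI}\,\eps_I\le-(\sqrt2/\pi)\,n^{3/2}+o(n^{3/2}).
\]

\item \emph{The block $\bar S\times\bar S$.} By Lemma~\ref{mult}, $\eps$ lies in a set of $e^{o(\sqrt n)}$ vectors that is independent of $M_{\bar S}$. Hoeffding's inequality gives $|\eps_{\bar S}^\top M_{\bar S}\,\eps_{\bar S}|\le n^{1.4}$ for all of them w.o.p.
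\end{enumerate}
Adding up, $\eps^\top M\eps\le\frac n\pi(\lambda-\sqrt{2n})+o(n^{3/2})\le-\gamma n^{3/2}/4$.
\qed

\begin{corollary}\label{large}
There is a sequence $\gamma_n\to0$, with $\gamma_n\ge n^{-1/10}$, such that w.h.p.\ every active candidate satisfies
\begin{equation}\label{high}
\lambda\ge(\sqrt2-\gamma_n)\sqrt n .
\end{equation}
\end{corollary}
{\it Proof}
Fix $\gamma>0$. By Lemmas~\ref{edges} and~\ref{transfer}, w.h.p.\ there is no active candidate with both $\lambda\le(\sqrt2-\gamma)\sqrt n$ and $\eps^\top M\eps>-\gamma n^{3/2}/4$. But $\zeta^\top M\zeta$ has a positive mean and variance $O(n^2)$, so w.h.p.\ the second inequality holds for all active candidates. Let $\gamma$ tend to zero slowly.
\qed

\subsection{Stationary Points Near the Spectral Edge}

Fix a balanced set $S$ and write
\[
N=|S|,\qquad H=M_S,\qquad X=M_{KS},\qquad \mu(\lambda)=\tfrac12\Big(\lambda+\sqrt{(\lambda^2-2n)_+}\Big).
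\]
The matrices $H$ and $X$ are independent. Under \eqref{high} we have $\mu(\lambda)\ge(1/\sqrt2-o(1))\sqrt n$. We now eliminate $x_S$ from the optimality conditions, except for its component along the few eigenvectors of $H$ whose eigenvalues are close to $\lambda$. Put $\rho=\gamma_n^{1/20}$, so that $\rho\to0$ and $\rho\ge n^{-1/200}$.

\begin{lemma}\label{reduce}
There is a family $\mathcal V$ of at most $n^4$ subspaces of $\R^S$, depending only on $H$, such that w.o.p.\ the following hold.
\begin{enumerate}
\item[(i)] Every $V\in\mathcal V$ has dimension at most $\rho^2\sqrt n$, and every unit vector $w\in V$ satisfies $\sum_{j:\,|w_j|\le n^{-1/4}}w_j^2\ge1/2$.
\item[(ii)] $\|Xw\|\le\rho^{-1}n^{1/4}\|w\|$ for all $V\in\mathcal V$ and $w\in V$.
\item[(iii)] For every candidate $(S,x)$ that satisfies \eqref{high}, there is $V\in\mathcal V$ such that, with $w$ the projection of $x_S$ onto $V$, we have $(\sigma,w)\ne0$ and
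\begin{equation}\label{red}
\mu(\lambda)x_K-r_K=\sigma\one+Xw+\xi,\qquad\|\xi\|\le\rho^2\sqrt n\,\|x_K\| .
\end{equation}
\end{enumerate}
\end{lemma}
{\it Proof}
Let $\omega=\gamma_n^{-1/4}$, and let $\lambda_0$ range over a grid of mesh $n^{-3}$ in $[(\sqrt2-\gamma_n)\sqrt n,(\kappa+3)\sqrt n]$. Let $V$ be the span of the eigenvectors of $H$ with eigenvalues within $\omega$ of $\lambda_0$. Let $R$ be the inverse of $\lambda_0\Id-H$ on $V^\perp$, extended by zero on $V$. For $z=\lambda_0+\mathrm i\omega$ we have $z^2-4N=(\lambda_0^2-2n)_++O(\gamma_nn)$. Hence Lemma~\ref{local} gives
\[
g(z)=\lambda_0-\mu(\lambda_0)+O(\sqrt{\gamma_nn}).
\]
Let $t$ run over the eigenvalues of $\lambda_0\Id-H$. Then $\sum_t\omega/(t^2+\omega^2)=|\im g(z)|=O(\sqrt{\gamma_nn})$ and $\sum_tt/(t^2+\omega^2)=\re g(z)$. Comparing term by term, we obtain
\[
\dim V\le2\omega|\im g(z)|,\qquad\|R\|_F^2\le\frac{2|\im g(z)|}{\omega},\qquad|\tr R-\re g(z)|\le|\im g(z)| .
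\]
This proves the bound on the dimension. If $V\ne\{0\}$, then $\lambda_0\le\|H\|+\omega$, so that $\lambda_0/\sqrt N=2+o(1)$. The rest of (i) follows from Lemma~\ref{iso} with $\theta=2$. Part (ii) follows from Lemma~\ref{HW}, applied to the projector onto $V$ with $\tau=c\rho^{-2}\sqrt n$.

Since $\|R\|\le1/\omega$, Lemma~\ref{HW} with $\tau=\sqrt{\omega n}$ shows that w.o.p., for every $\lambda_0$,
\begin{equation}\label{XRX}
\big\|XRX^\top-(\lambda_0-\mu(\lambda_0))\Id\big\|=O(\gamma_n^{1/8}\sqrt n)=o(\rho^2\sqrt n).
\end{equation}
Given a candidate, choose $\lambda_0$ within $n^{-3}$ of $\lambda$, which is possible by \eqref{norms}. Let $R'$ be defined like $R$, with the same $V$ but with $\lambda$ in place of $\lambda_0$. Then $\|R'-R\|\le n^{-3}$, so \eqref{XRX} also holds for $R'$ and $\lambda$. The condition $r_S=0$ reads $(\lambda\Id-H)x_S=X^\top x_K$, whence $x_S=w+R'X^\top x_K$. Substituting this in $r_K=\lambda x_K-\sigma\one-Xx_S$ gives \eqref{red}. Finally, if $\sigma=0$, then $x_K=0$ and $w=x_S\ne0$.
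\qed

\medskip\noindent
{\it Proof of Theorem~\ref{below}}
Take the inner product of \eqref{red} with $x_K$. By (ii),
\[
\mu(\lambda)\|x_K\|^2=\sigma^2+o(\sqrt n)\le k\|x_K\|^2+o(\sqrt n).
\]
As $\kappa<1/\sqrt2$, this forces $\|x_K\|=o(1)$. Then $\lambda=x^\top M^\circ x+\sigma^2\le(\sqrt2+o(1))\sqrt n$ by \eqref{norms}. For each balanced $S$, these conclusions hold w.o.p.\ for all candidates $(S,x)$ that satisfy \eqref{high}. The theorem follows from Lemma~\ref{transfer}, Corollary~\ref{large} and Lemma~\ref{bij}.
\qed

\medskip
The next lemma explains the threshold. The positive part of the left-hand side of \eqref{red} sums to $\mu(\lambda)\sigma$. Since the entries of $Xw$ are centered, the positive part of the right-hand side should sum to at least $k\sigma$. This forces $\mu(\lambda)\ge(1-o(1))k$, no matter how small $x_K$ is.

\begin{lemma}\label{near}
Let $\kappa>0$ and $0<\delta<1$. Then w.h.p.\ every active candidate satisfies $\mu(\lambda)>(1-\delta)k$.
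\end{lemma}
{\it Proof}
By Corollary~\ref{large}, it suffices to apply Lemma~\ref{transfer} to the set $\mathcal C$ of candidates that satisfy \eqref{high} and $\mu(\lambda)\le(1-\delta)k$. Fix a balanced $S$ and condition on a matrix $H$ for which (i) holds. For each $V\in\mathcal V$, choose a $\rho^2$-net of
\[
\{(\sigma',w'):\ \sigma'\ge0,\ w'\in V,\ \sigma'^2+\|w'\|^2=1\}.
\]
By (i), these nets can be chosen with $e^{o(\sqrt n)}$ points in total. To a net point we attach the vector $y=\sigma'\one+Xw'$ and the set $J=\{i\in K:|y_i|\le\sqrt\rho\}$.

Assume (ii) and (iii), and consider a candidate $(S,x)\in\mathcal C$ of type $(S,T)$. Equation \eqref{red} is homogeneous, so we may rescale it to have $\sigma^2+\|w\|^2=1$. Let $z$ be its left-hand side. Then $z_+=\mu(\lambda)x_K$, and hence $\|\xi\|\le2\rho^2\|z\|$. By (ii), $\|z\|=O(\rho^{-1}\sqrt k)$, so $\|\xi\|=O(\rho\sqrt k)$. For the net point nearest to $(\sigma,w)$ we thus have $\|z-y\|\le C\rho\sqrt k$. This has two consequences. First, since $\sum_i(z_i)_+=\mu(\lambda)\sigma\le(1-\delta)k\sigma$,
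\begin{equation}\label{rare}
\frac1k\sum_{i\in K}(y_i)_+\le(1-\delta)\sigma'+C\rho .
\end{equation}
Second, outside $J$, the set $T=\{i:z_i>0\}$ differs from $\{i:y_i>0\}$ in $O(\rho k)$ elements. A net point therefore accounts for at most $2^{|J|}e^{o(k)}$ sets $T$, and for none unless \eqref{rare} holds.

Now fix a net point. The $y_i$ are independent and identically distributed, with $\E y_i^2=1$. Jensen's inequality gives $\E(y_i)_+\ge\sigma'$. Khintchine's inequality gives $\E(y_i)_+\ge\frac12\E|(Xw')_i|\ge\|w'\|/4$. Hence $\E(y_i)_+\ge1/5$ and $(1-\delta)\sigma'\le\E(y_i)_+-\delta/5$. The average of $k$ independent nonnegative variables with second moments at most one falls below its mean by $t$ with probability at most $e^{-kt^2/2}$. So, for large $n$, \eqref{rare} has probability at most $e^{-\delta^2k/72}$.

Let $q=\Prob(|y_i|\le\sqrt\rho)$. If $\|w'\|\le\rho^{1/4}$, then $\sigma'\ge1/2$ and Chebyshev's inequality gives $q=O(\sqrt\rho)$. Otherwise, condition on the signs that multiply the entries of $w'/\|w'\|$ exceeding $n^{-1/4}$ in absolute value, and apply the Berry--Esseen theorem to the other terms. By (i), $q=O(\rho^{1/4}+n^{-1/4})$. In both cases $\E4^{|J|}=(1+3q)^k=e^{o(k)}$. By the Cauchy--Schwarz inequality,
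\[
\E\big[\,2^{|J|}\,;\ \text{\eqref{rare} holds}\,\big]\le e^{-\delta^2k/144+o(k)} .
\]
Summing over the net points gives $\E N_S\le e^{-c\sqrt n}$.
\qed

\subsection{Uniqueness and Shape of the Stationary Point}\label{sec:unique}

From now on in this section $\kappa>1/\sqrt2$. Apply Lemma~\ref{near} with $(1-\delta)\kappa>1/\sqrt2$. By the formula for $\mu$, there is a constant $c_0>0$ such that w.h.p.\ every active candidate satisfies
\begin{equation}\label{gap}
\lambda\ge(\sqrt2+2c_0)\sqrt n .
\end{equation}
Call a candidate \emph{regular} if \eqref{gap} holds, $T=K$, and $\lambda$ is the largest eigenvalue of $M_{S\cup K}$ and is simple.

\begin{lemma}\label{reg}
W.h.p.\ every active candidate is regular.
\end{lemma}
{\it Proof}
We apply Lemma~\ref{transfer} to the candidates that satisfy \eqref{gap} but are not regular. By \eqref{norms}, we may assume that $\|M^\circ_{S\cup K}\|\le(\sqrt2+c_0)\sqrt n$. The matrix $M_{S\cup T}$ is a rank-one perturbation of $M^\circ_{S\cup T}$, so $\lambda$ is its largest eigenvalue and is simple. Thus $T\ne K$. Moreover,
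\begin{equation}\label{sig}
\sigma^2=\lambda-x^\top M^\circ x\ge c_0\sqrt n .
\end{equation}
Hence $x$, including its sign, is determined by $M_{S\cup T}$, which is independent of the rows of $X$ indexed by $K\setminus T$. For $i\in K\setminus T$, the condition $r_i\ge0$ means $(Xx_S)_i\le-\sigma$. By Hoeffding's inequality, each of these independent events has conditional probability at most $e^{-c_0\sqrt n/2}$. The sum over $T\ne K$ is at most $(1+e^{-c_0\sqrt n/2})^k-1\le e^{-c\sqrt n}$.
\qed

\begin{lemma}\label{shape}
Fix a balanced set $S$. Then w.h.p.\ any regular candidate $(S,x)$ satisfies
\[
\Big\|\sqrt\lambda\,x-\sqrt{1-\tfrac1{4\kappa^4}}\;\one_K\Big\|_\infty=o(1).
\]
\end{lemma}
{\it Proof}
Assume \eqref{norms}. For $\lambda$ between $(\sqrt2+2c_0)\sqrt n$ and $(\kappa+3)\sqrt n$, let $R=(\lambda\Id-H)^{-1}$, with columns $R_j$, and let $Z=XRX^\top-(\tr R)\Id$. We have $\|R\|=O(n^{-1/2})$ and $\|R\|_F=O(1)$. Apply Lemma~\ref{HW} and Hoeffding's inequality on a grid of mesh $n^{-3}$. W.h.p., for all such $\lambda$ and all $j\in S$,
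\begin{gather*}
\|Z\|=O(n^{1/4}),\qquad\|Z\one\|_\infty=O(n^{1/4}\log n),\qquad\|XR^2X^\top-(\tr R^2)\Id\|=o(1),\\
\|XR_j\|=O(n^{-1/4}),\qquad|\one^\top XR_j|=O(n^{-1/4}\log n).
\end{gather*}
By the semicircle law, $\tilde\mu:=\lambda-\tr R=\mu(\lambda)+o(\sqrt n)$.

For a regular candidate, $x_S=RX^\top x_K$ and $r_K=0$. Hence $x_K=a\one+h$, where
\[
a=\sigma/\tilde\mu=O(n^{-1/4}),\qquad h=Zx_K/\tilde\mu,\qquad\|h\|=O(n^{-1/4}).
\]
Substituting this expression for $x_K$ once more, we get
\[
\|h\|_\infty\le\frac{a\|Z\one\|_\infty+\|Z\|\|h\|}{\tilde\mu}=O\Big(\frac{\log n}{\sqrt n}\Big),\qquad
|x_j|=|(a\one+h)^\top XR_j|=O\Big(\frac{\log n}{\sqrt n}\Big)\quad(j\in S).
\]
Both bounds are $o(\lambda^{-1/2})$, so it remains to compute $\lambda a^2$.

Summing the entries of $x_K$ gives $\sigma=k\sigma/\tilde\mu+O(\log n)$. By \eqref{sig}, $\tilde\mu=(1+o(1))k$. Therefore
\[
\lambda=\mu(\lambda)+\frac n{2\mu(\lambda)}=\Big(\kappa+\frac1{2\kappa}+o(1)\Big)\sqrt n .
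\]
For $\theta=\lambda/\sqrt N$ we then have $m(\theta)^2\to1/(2\kappa^2)$, and the semicircle law gives
\[
\tr R^2=-m'(\theta)+o(1)=\frac{m(\theta)^2}{1-m(\theta)^2}+o(1).
\]
From $1=\|x_K\|^2+\|x_S\|^2=\|x_K\|^2(1+\tr R^2+o(1))$ we obtain $ka^2\to1-1/(2\kappa^2)$. Thus $\lambda a^2\to(1+\frac1{2\kappa^2})(1-\frac1{2\kappa^2})$, as claimed.
\qed

\medskip\noindent
{\it Proof of Theorem~\ref{main}}
Let $A$ be the number of active regular candidates. Each of the $2^{|U|}$ sets $S$ carries at most one regular candidate, and given $M$ this candidate is active with probability $2^{-|U|}$. Hence $\E A\le1$. There is always an active candidate, namely one that corresponds to a global minimum. So Lemma~\ref{reg} gives $\Prob(A=0)=o(1)$, and
\[
\Prob(A\ge2)\le\E A-\Prob(A\ge1)\le\Prob(A=0)=o(1).
\]
By Lemma~\ref{reg} again, w.h.p.\ there is exactly one active candidate, and it is regular.

In the same way, the probability that an active regular candidate violates the estimate of Lemma~\ref{shape} is at most the average over $S$ of the probability that $S$ carries a violating regular candidate. This average is $o(1)$. Multiplication by $\zeta$ does not affect the estimate, and Lemma~\ref{bij} completes the proof.
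\qed

\section{Consequences for the Projected Gradient Method}\label{sec:alg}

\subsection{Global Convergence}

The projected gradient method for \eqref{P} iterates $u\leftarrow\max(0,u-\alpha\nabla F(u))$. If the steps $\alpha$ follow the Armijo rule along the projection arc, then $F$ does not increase and every limit point is stationary~\cite[Prop.~2.3.3]{Ber}.

\begin{corollary}
Let $d=1$ and $\kappa>1/\sqrt2$. W.h.p., the method converges to the global minimum $u^*$ from every starting point $u^{(0)}\ge0$ with $F(u^{(0)})<F(0)$, for instance from the indicator vector of any vertex or of any clique. After finitely many steps, the $k$ largest entries of the iterate are those in $K$. If $\kappa>3^{-1/4}\approx0.76$, then $K$ is also obtained by rounding at $1/2$, as is done in~\cite{BG}.
\end{corollary}
{\it Proof}
The iterates remain in the compact set $\{u\ge0:F(u)\le F(u^{(0)})\}$, which does not contain zero. By Theorem~\ref{main}, their only possible limit point is $u^*$. The indicator vector of a clique of size $s$ has objective value $F(0)-s^2$. Finally, $\sqrt{1-1/(4\kappa^4)}>1/2$ if and only if $\kappa^4>1/3$.
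\qed

\medskip
The starting point may depend on the graph and may vanish on $K$. We do not bound the number of iterations.

\subsection{Choice of the Parameter $d$}

The balanced value is the only fixed penalty for which every nonzero stationary point can be correlated with the clique.

\begin{theorem}\label{other}
Fix $d\ge0$ with $d\ne1$, and any $\kappa$. Then w.h.p.\ \eqref{P} has a nonzero stationary point $u$ with $\|u_K\|=o(\|u\|)$. For $d<1$, every global minimum is such a point. For $d>1$, one can take $u_K=0$.
\end{theorem}
{\it Proof}
We have $M_d=\frac{1+d}2M+\frac{1-d}2\one\one^\top$. Let $d<1$, and let $y$ maximize $y^\top M_dy$ over nonnegative unit vectors. Comparing $y$ with $\one/\sqrt n$ and using \eqref{norms}, we get $(\one^\top y)^2\ge n-O(\sqrt n)$. So $\|y-\one/\sqrt n\|=o(1)$ and $\|y_K\|=o(1)$.

Let $d>1$. Consider first a random graph on $n-k+1$ vertices with no planted clique, and keep the notations $M$ and $M_d$ for its matrices. By a net argument and a union bound, with probability $1-O(1/n)$, for all $s$, every submatrix of $M$ with at most $s$ rows and columns has norm at most $C\sqrt{s\log n}$. Split the entries above $n^{-2}$ of a unit vector $y\ge0$ into $O(\log n)$ dyadic classes $I_a$. Since $\sqrt{|I_a|}\,\|y_{I_a}\|\le2\|y_{I_a}\|_1$ and $\sum_a\|y_{I_a}\|=O(\sqrt{\log n})$, we have $y^\top My\le C\|y\|_1\log n$. Hence
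\[
y^\top M_dy\le C\|y\|_1\log n-\tfrac{d-1}2\|y\|_1^2=O(\log^2n).
\]
Let $I$ be the support of a maximizer and $s=|I|$. The optimal value is the largest eigenvalue of $(M_d)_I$. By interlacing, the second largest eigenvalue of $M_I$ is at most $C\log^2n$. On the other hand, $M_I$ has positive trace, squared Frobenius norm $s^2$, and norm at most $C\sqrt{s\log n}$. So its positive eigenvalues sum to at least $cs^{3/2}/\sqrt{\log n}$. They also sum to at most $C\sqrt{s\log n}+Cs\log^2n$, which gives $s=O(\log^5n)$. Only the vertices of $I$ can lower the optimal value when deleted. By symmetry, as in the sampling lemma of~\cite{GW}, a given vertex does so with probability $O(n^{-1}\log^5n)$.

Return to the planted model. Let $y$ be a maximizer for the subgraph induced by $U$, extended by zero, and let $\lambda$ be its value. If $(M_dy)_i>0$ for some $i\in K$, then deleting $i$ from the subgraph induced by $U\cup\{i\}$ lowers the optimal value. That subgraph has no planted edges. A union bound over $i\in K$ shows that w.h.p.\ $(M_dy)_K\le0$, and then $\sqrt\lambda\,y$ is stationary by \eqref{kkt}.
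\qed

\section{Conclusion}

We described the stationary points of the rank-one nonnegative formulation of the clique problem in the planted model, at the balanced penalty $d=1$. For cliques larger than $(1+\delta)\sqrt{n/2}$ and of order $\sqrt n$, there is a single nonzero stationary point, and it identifies the clique (Theorem~\ref{main}). Below this threshold, all nonzero stationary points are asymptotically optimal and uncorrelated with the clique (Theorem~\ref{below}). Every other fixed penalty admits uncorrelated stationary points (Theorem~\ref{other}), which supports the initial value chosen in~\cite{BG}. The number of iterations needed from a worst-case starting point, the case $\kappa=1/\sqrt2$, and edge probabilities other than $1/2$ remain open.

\begin{appendices}

\section{Proof of Lemma~\ref{iso}}

{\it Proof}
Fix $t>0$, and let $z=\theta+\mathrm it$ and $R=(z\Id-W)^{-1}$. For $|J|\le N/\log N$, let $R'=(z\Id-W_{J^c})^{-1}$. The Schur complement formula gives
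\[
(R_J)^{-1}=z\Id-W_J-W_{JJ^c}R'W_{J^cJ}.
\]
Put $\tau=N/\sqrt{\log N}$. There are $e^{o(\tau)}$ sets $J$. We apply Lemma~\ref{HW} to the last term, using $\|R'\|\le1/t$, and the usual net bound $\|W_J\|\le C\sqrt{\tau/N}$, which fails with probability at most $e^{-\tau}$. Then w.o.p., for all $J$,
\[
\big\|(R_J)^{-1}-(z-N^{-1}\tr R')\Id\big\|=o(1).
\]
By interlacing and the semicircle law, $N^{-1}\tr R'=m(z)+o(1)$. Hence $\|R_J-m(z)\Id\|=o(1)$. Both terms are Lipschitz in $\theta$, so this holds simultaneously for all $\theta\in[-2,2]$.

Since $v=Rs+\mathrm it\,Rv$, we have
\[
v_J=R_Js_J+R_{JJ^c}s_{J^c}+\mathrm it\,(Rv)_J .
\]
Here $\|(Rv)_J\|^2\le\|(RR^*)_J\|=\|\im R_J\|/t\le2/t$. Also $\|s\|\le5$ and $|m(z)-m(\theta)|\le C\sqrt t$. Therefore $\|v_J-m(\theta)s_J\|\le C\sqrt t+\|s_{J^c}\|/t$ for large $n$, and it suffices to take $t$ small.
\qed

\section{Proof of Lemma~\ref{wave}}

{\it Proof}
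We first treat GOE matrices, in a form that can then be transferred to sign matrices.

\begin{enumerate}
\item \emph{The lemma holds for a GOE matrix.} Write $W=Q\Lambda Q^\top$, with $Q$ Haar orthogonal and independent of the diagonal matrix $\Lambda$. W.o.p.\ $\|\Lambda\|\le3$, $\tr\Lambda=o(N)$, and each interval of length $2\sqrt\beta$ contains at most $\sqrt\beta N$ eigenvalues. Condition on such a $\Lambda$. Round $\theta$ to a grid of mesh $\beta$, so that the residual is at most $2\beta$. Then $v$ is within $5\sqrt\beta$ of a vector $v'=Qa$, where $a$ belongs to a $\sqrt\beta$-net of the unit vectors supported on $\{j:|\Lambda_{jj}-\theta|\le\sqrt\beta\}$. This net has at most $(3/\sqrt\beta)^{\sqrt\beta N}$ points.

Fix $a$. The vector $v'$ is uniform on the sphere. Write $\eps'=\sign(v')=\|v'\|_1v'+b$, where $b\perp v'$ and $\|b\|\le\sqrt N$. Since $\|\theta v'-Wv'\|\le\sqrt\beta$,
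\[
\eps'^\top W\eps'=\theta\|v'\|_1^2+b^\top Wb+O(\sqrt\beta N).
\]
Given $v'$, the direction of $Q^\top b$ is uniform in $a^\perp$, so $b^\top Wb$ has conditional mean $o(N)$. Fix a small $\eta>0$. By concentration on the sphere, except with probability $e^{-c(\eta)N}$, we have
\[
\big|\|v'\|_1/\sqrt N-\sqrt{2/\pi}\big|\le\eta,\qquad|b^\top Wb|\le\eta N,\qquad\#\{j:|v'_j|\le\eta/\sqrt N\}\le\eta N .
\]
The constant $c(\eta)$ does not depend on $\beta$. So for small $\beta$ these bounds hold w.o.p.\ for all grid points and net points. Finally, $\eps$ differs from $\eps'$ in at most $(\eta+25\beta/\eta^2)N$ coordinates. Choosing first $\eta$ and then $\beta$ small gives \eqref{dev}.

\item \emph{For a GOE matrix, a weaker norm of the residual suffices.} Call $(\theta,v,\eps)$ \emph{admissible} if $\theta\in[-2,2]$, $\|v\|=1$, $\|v\|_\infty\le N^{-1/2}\log N$, and $\eps$ is a sign vector with $\eps\odot v\ge0$. Let
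\[
\mathcal Y=\{y:\|y\|\le1,\ \|y\|_\infty\le N^{-1/2}\log^5N\},\qquad\|s\|_*=\max_{y\in\mathcal Y}y^\top s .
\]
Suppose that the residual $s=\theta v-Wv$ of an admissible triple satisfies $\|s\|_*\le\beta'\le1$. By duality, $s=s'+s''$ with $\|s'\|\le\beta'$ and $\|s''\|_1\le\sqrt N/\log^5N$. The set $J=\{j:|s''_j|>1/(\sqrt N\log N)\}$ has at most $N/\log^4N$ elements. Hence $\|v_J\|=o(1)$ and $\|s_{J^c}\|\le\beta'+o(1)$. Since $|m(\theta)|=1$, Lemma~\ref{iso} gives $\|s_J\|\le\eta+C_\eta\beta'+o(1)$ for any fixed $\eta$. For $\beta'$ small enough we get $\|s\|\le\beta$, and \eqref{dev} follows from the first step.

\item \emph{Transfer to sign matrices.} Let $D$ denote the left-hand side of \eqref{dev}, and define
\[
\Psi(W)=\max_{(\theta,v,\eps)\text{ admissible}}\Big(D-\frac{10}{\beta'}\,\|\theta v-Wv\|_*\Big).
\]
Since $D\le3+\|W\|$, the second step gives $\E\Psi\le\delta+o(1)$ for a GOE matrix. The function $\Psi$ is a maximum, over the admissible triples and two signs, of a minimum, over $y\in\mathcal Y$, of affine functions of the variables $\sqrt N\,W_{ij}$. Their coefficients are bounded by $\alpha=CN^{-3/2}\log^6N$.

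Restrict the maximum and the minimum to $N^{-2}$-nets, which have $e^{O(N\log N)}$ points. Then replace them by the smooth versions $\pm t^{-1}\log\sum\exp(\pm t\,\cdot)$, with $t=N^{1.1}$. These changes affect $\E\Psi$ by $o(1)$, and so does any replacement of the diagonal of one model by that of the other. The third derivative of the smoothed function in each variable is $O(t^2\alpha^3)$. We now exchange the off-diagonal Gaussians for signs one at a time, following Lindeberg's method~\cite{Cha}. The first two moments agree, so the total change in the expectation is $O(N^2t^2\alpha^3)=o(1)$. Hence $\E\Psi\le\delta+o(1)$ for a sign matrix. By the bounded differences inequality, $\Psi\le2\delta$ except with probability $\exp(-cN/\log^{12}N)$.

Finally, let $W$ be a sign matrix and let $v$ be a unit vector with $\|\theta v-Wv\|\le\beta''$ and $\eps\odot v\ge0$. Set to zero the entries of $v$ that exceed $\sqrt{(\log N)/N}$ in absolute value, and normalize to get $\tilde v$. By Lemma~\ref{iso}, $\|v-\tilde v\|$ is smaller than any prescribed constant if $\beta''$ is small enough. Then $(\theta,\tilde v,\eps)$ is admissible, and its residual has norm at most $\beta''+5\|v-\tilde v\|$. Since $\|\cdot\|_*\le\|\cdot\|$, the bound $\Psi\le2\delta$ gives \eqref{dev} for $v$ with $3\delta$ in place of $\delta$. As $\delta$ was arbitrary, the lemma follows.
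\qed
\end{enumerate}

\section{Proof of Lemma~\ref{local}}

{\it Proof}
Let $g_0=\sqrt N\,m(z/\sqrt N)$. The roots of $t^2-zt+N$ are $g_0$ and $z-g_0$, and $|g_0|\le\sqrt N\le|z-g_0|$. Partition the indices into blocks $L$ of sizes between $\ell/2$ and $\ell$, where $\ell=\lfloor n^{1/4}\rfloor$. Let $R=(z\Id-H)^{-1}$. For each block, let
\[
R'=(z\Id-H_{L^c})^{-1},\qquad Z=H_{LL^c}R'H_{L^cL}-(\tr R')\Id .
\]
Apply Lemma~\ref{HW} with $\tau=\sqrt{\omega n}\ge\ell^2$ on a grid of mesh $n^{-3}$. W.o.p., for all blocks and all $z$ in the stated range,
\begin{equation}\label{ZF}
\|Z\|_F\le C\big(\sqrt\tau\,\|R'\|_F+\tau/\omega+1\big).
\end{equation}

Suppose that $|g-g_0|\le\sqrt N/2$ at some point $z$. Then $|g|\le2\sqrt N$ and $|z-g|\ge\sqrt N/2$. By interlacing, $|\tr R'-g|\le C\ell$. So $\|R'\|_F^2=|\im\tr R'|/\im z\le C\sqrt n/\omega$, and \eqref{ZF} gives $\|Z\|_F=o(\sqrt n)$. The Schur complement formula reads
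\[
R_L=\big((z-g)\Id-E\big)^{-1},\qquad E=H_L+Z+(\tr R'-g)\Id,\qquad\|E\|_F=o(\sqrt n).
\]
It follows that
\[
\big|(z-g)\tr R_L-|L|\big|=|\tr(R_LE)|\le\sqrt\ell\,\|R_L\|\,\|E\|_F\le\sqrt\ell .
\]
Summing over the blocks, $|g(z-g)-N|\le Cn^{7/8}$. Hence $g$ is within $\Delta=Cn^{7/16}$ of one of the two roots.

Now fix $\re z$ and decrease $\im z$ from $n$ to $\omega$. At the start, $|g-g_0|\le2$. The distance $|z^2-4N|^{1/2}$ between the roots decreases along the way. While it exceeds $3\Delta$, continuity keeps $g$ within $\Delta$ of $g_0$. Afterwards, being within $\Delta$ of either root implies $|g-g_0|\le4\Delta$. In particular, the assumption $|g-g_0|\le\sqrt N/2$ never fails.
\qed

\end{appendices}

\end{document}
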